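# Noisy gradient descent turns monolithic solutions into modular ones

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypernetwork with many modules can fit a family of compositional tasks by recovering their shared parts, or by storing each task separately. Schug et al. (2024) proved that a perfectly fitted student of exactly the teacher's size must do the former. They left open whether gradient-based training can find this solution. We answer their question for orthonormal teachers with positive readouts and students so large that the architecture enforces no sharing. If the training tasks have compositional and connected support, noisy gradient descent with weight decay identifies the modules and generalizes compositionally, in a time that does not grow with the size of the student. The task codes are hidden, the data may be finite, and training may start at a monolithic solution. The problem remains non-convex at infinite width. Our proof rests on a matrix inequality showing that no barrier separates any zero-loss student from the modular one.

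## 1 Introduction

A learner that has found the parts shared by a few tasks can solve many other tasks by recombining them. Hypernetworks can express such recombination, since they generate the weights for a task as a linear combination of modules. Yet a hypernetwork with spare capacity can also devote one module to each task, and the training loss does not distinguish the two strategies.

Schug et al. (2024) studied this problem with a modular teacher. They showed that zero loss implies compositional generalization when the training tasks have compositional and connected support and the student has exactly the teacher's size. Larger students admit counterexamples. Their paper closes by asking for an analysis of the learning dynamics, which might explain when modular architectures collapse to monolithic solutions.

The usual convergence proofs for wide networks rely on the loss being convex in the distribution of neurons. Hidden task codes destroy this convexity. The codes adapt to the way neurons are currently matched across tasks, and the neurons adapt to the codes. A wrong matching could therefore reinforce itself. We prove that it does not. Our contributions are:

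- **No barrier.** At infinite width, every zero-loss student is joined to the modular solution by a zero-loss path along which the weight decay cost strictly decreases (Theorem 1).
- **Global convergence.** Noisy gradient descent on modules and codes together reaches the modular solution in a time independent of the student's size (Theorem 2). This is our main result.
- **Random teachers.** For teachers with independent Gaussian weights, an alternating version of training reaches accuracy $\varepsilon$ after $O(\varepsilon^{-4})$ convex subproblems (Theorem 3).

## 2 Methods

**Compositional tasks.** A task is a latent code $z\in\mathbb R^M$. The teacher labels an input $x\sim\mathcal N(0,I_n)$ by
$$f(x,z)=\sum_{i=1}^h a_i\,\psi(x^\top\Theta_i z),\qquad \psi(u)=\max(u,0).$$
The columns of $\Theta_i\in\mathbb R^{n\times M}$ are the contributions of the $M$ modules to neuron $i$. The training tasks are the nonzero columns $z_1,\dots,z_T$ of a matrix $Z$, which the student never observes. We write $G=Z^\top Z$. Unmarked matrix norms are Frobenius norms.

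**Modular and monolithic solutions.** The student has $N$ neurons, $\hat M$ modules and a fixed readout:
$$\hat f(x,v)=\frac1{\sqrt N}\sum_{j=1}^N\psi(x^\top\hat\Theta_jv).$$
Its parameters $\theta$ are the matrices $\hat\Theta_j\in\mathbb R^{n\times\hat M}$ and the task codes $\hat Z=(\hat z_1,\dots,\hat z_T)$.

The *profile* $W_j=\sqrt N\,\hat\Theta_j\hat Z\in\mathbb R^{n\times T}$ lists the weights of neuron $j$ on all training tasks. Predictions on these tasks depend only on the distribution $\mu$ of the profiles. At infinite width, $\mu$ may be any distribution with finite second moment $\Sigma(\mu)=\mathbb E_\mu W^\top W$. The *modular solution* is
$$\mu^*=\sum_i a_i\,\delta_{\Theta_iZ},$$
in which each student neuron imitates the same teacher neuron on every task. In a monolithic solution, the role of a neuron changes from task to task.

**Training.** Given input distributions $P_k$, the loss is
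$$L=\sum_{k=1}^T\mathbb E_{x\sim P_k}\big(\hat f(x,\hat z_k)-f(x,z_k)\big)^2 .$$
Let $\gamma$ be the initialization with independent $\mathcal N(0,\kappa/\hat M)$ entries. We study noisy gradient descent with weight decay $\lambda$ in continuous time,
$$d\theta=-\nabla\big(L/\lambda+\|\theta\|^2\big)\,dt+\sqrt{2\tau}\,dB_t,\qquad \tau=2\kappa/\hat M. \tag{1}$$
This noise level would preserve $\gamma$ in the absence of data.

## 3 Theory

### 3.1 Multi-task teacher-student setup

Except in Theorem 3, we assume that $h\ge2$ and
$$a_i>0,\qquad \sum_ia_i=1,\qquad \Theta_i^\top\Theta_{i'}=\delta_{ii'}I_M .$$
This is the multi-task form of the orthonormal teacher used in single-task studies of learning dynamics (Saad & Solla, 1995; Akiyama & Suzuki, 2021). It gives $\Sigma(\mu^*)=G$.

**Definition 3.1 (Compositional and connected support).** The training tasks have *compositional support* if they span $\mathbb R^M$. They have *connected support* if the graph that joins $k$ and $l$ whenever $G_{kl}\ne0$ is connected.

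We assume both throughout. For nonnegative codes, two tasks are joined exactly when they share a module, as in Schug et al. (2024). The $M$ tasks $e_1,\ e_1+e_2,\dots,e_{M-1}+e_M$ already qualify.

**Definition 3.2 (Accurate data).** $P_k$ is *$\lambda$-accurate* if, for all unit vectors $w,w'$, the mean of $\psi(x^\top w)\psi(x^\top w')$ under $P_k$ is within $\lambda$ of its Gaussian mean.

By the uniform law of large numbers, a large enough finite sample is $\lambda$-accurate with high probability. The required size does not depend on the student.

### 3.2 From monolithic to modular solutions

For $\hat M\ge T$, the least value of $\|\theta\|^2$ that produces given profiles is $2\operatorname{tr}\Sigma(\mu)^{1/2}$, by the variational formula for the nuclear norm. We call this the *cost* of $\mu$.

As an example, take two equally weighted teacher neurons and two unit-norm tasks with inner product $g\ne0$. Let a fraction $p$ of the student neurons keep their role between the tasks, and let the others swap roles. The loss is zero for every $p$, and the cost is
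$$2\big(\sqrt{1+pg}+\sqrt{1-pg}\big).$$
It decreases in $p$, so weight decay favors the modular solution. It is also concave, with zero slope at the monolithic end $p=0$.

With more tasks, improving the agreement between one pair can disturb other pairs. Neurons can also change their scale between tasks or fall silent. Neither effect creates a barrier.

**Theorem 1 (No barrier).** *Let $\mu\neq\mu^*$ have finite second moment and zero loss on Gaussian inputs. Then $(1-u)\mu+u\mu^*$ has zero loss for all $u\in[0,1]$, and its cost is strictly decreasing in $u$.*

### 3.3 Identification & compositional generalization under training

For a very large student, the mere existence of a code that solves a new task says little. We therefore ask for more: composing the learned codes must compose the tasks.

**Theorem 2 (Global convergence).** *Fix $\kappa\in(0,1]$ and $\varepsilon>0$, and let $m$ be a sufficiently large integer. Set $\hat M=mN$ and $\lambda=(2\kappa/m)^8$, and fix $\lambda$-accurate distributions $P_k$.*

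*For every $C_0$ there are $N_0$ and $t_0$ with the following property. Let $N\ge N_0$, and start (1) from any law whose density with respect to $\gamma$ is at most $e^{C_0N}$. Then at each time $t\ge t_0$, with probability at least $1-\varepsilon$:*

*(a) Compositional generalization. We have $\|\hat Z\|_{\rm op}^2\le\|Z\|_{\rm op}+2$ and*
$$\big\|\hat f(\cdot,\hat Zc)-f(\cdot,Zc)\big\|_{L^2(\mathcal N(0,I_n))}\le\varepsilon\|c\|\qquad\text{for all }c\in\mathbb R^T .$$

*(b) Linear identification. There are a linear map $F:\mathbb R^{\hat M}\to\mathbb R^M$ with $F\hat Z=Z$ and an assignment $j\mapsto i(j)$ such that*
$$\frac1N\sum_j\big\|\sqrt N\,\hat\Theta_jv-\Theta_{i(j)}Fv\big\|\le(\varepsilon+3\sqrt\kappa)\|v\|\qquad\text{for all }v\in\mathbb R^{\hat M}.$$
*The fraction of neurons assigned to $i$ is within $\varepsilon$ of $a_i$.*

Every task has the form $Zc$, so (a) covers all combinations of modules. The admissible initial laws include $\gamma$. They also include $\gamma$ conditioned on all profiles lying within a fixed distance of prescribed bounded values, since this event has probability at least $e^{-C_0N}$ for some $C_0$. Training may therefore start arbitrarily close to a monolithic solution.

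The essential point is that $t_0$ does not depend on $N$. Ergodicity does not give this. The temperature $\tau$ is of order $1/N$, so a barrier in the free energy would take exponentially long in $N$ to cross.

### 3.4 Random teachers

**Theorem 3 (Random teachers, informal).** *Let the teacher have independent $\mathcal N(0,1/n)$ weights, with $n$ large. Alternate between fitting the neurons for fixed codes, which is a convex problem, and rebalancing the codes with a small random perturbation. Among the first $O(\varepsilon^{-4})$ iterates, a random one has expected Wasserstein distance at most $\varepsilon$ from the modular solution.*

All proofs are in Appendix A, and the formal version of Theorem 3 is in A.5.

## 4 Related work & Discussion

The model, the support conditions and the role of inconsistent neuron permutations come from Schug et al. (2024). Redhardt et al. (2025) observe that large networks can generalize compositionally on such teachers, and prove that a compact generalizing network exists. Kong et al. (2026) and Rydel (2026) give identifiability conditions in other compositional models. Jarvis et al. (2023) analyze the dynamics of modular linear networks. We know of no earlier convergence theorem for a nonlinear hypernetwork teacher with hidden codes.

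Theorem 2 is a guarantee of the kind proved for two-layer networks by Mei et al. (2018), Nitanda et al. (2022) and Chizat (2022). Akiyama & Suzuki (2021) recover a single orthogonal ReLU teacher with a regularized gradient method. These results use convexity in the distribution of neurons. Kim & Suzuki (2024) treat a different non-convex mean-field problem, arising from attention.

Several of our tools are borrowed. The leave-one-out argument in A.4 follows Chen et al. (2022). The variational treatment of the nuclear norm and the alternating scheme follow Argyriou et al. (2008), whose problem is jointly convex. Log-determinant terms induced by a Wishart prior appear in Yang et al. (2023). The new steps are the inequality in Lemma 5 and its combination with an entropy comparison, which excludes all non-modular stationary states (Proposition 8).

The results have clear limits. Theorem 2 concerns one hidden layer, orthonormal teachers, positive readouts and continuous time. We have no polynomial bound on $t_0$. Theorem 3 covers random teachers, but counts convex subproblems rather than gradient steps. Within these limits, overparameterization does not prevent the discovery of modules: a monolithic solution is a transient state, provided the codes are trained along with the modules under weight decay and noise.

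# Appendix

## A Theoretical result

For a profile $W=(w_1,\dots,w_T)$, put $\phi(W)=(\psi(x^\top w_k))_k$, an element of $\mathcal H=\bigoplus_kL^2(P_k)$. With $f_\mu=\mathbb E_\mu\phi(W)$ and $f^*=f_{\mu^*}$, the loss is $L(\mu)=\|f_\mu-f^*\|^2$. We write $L_0$ for the loss on Gaussian inputs. For $\lambda$-accurate data with $\lambda\le1$, the map $\phi$ is $2$-Lipschitz and
$$L_0(\mu)\le L(\mu)+\lambda\sum_k\big(\mathbb E\|w_k\|+\|z_k\|\big)^2. \tag{2}$$

We write $d_1$ for the 1-Wasserstein distance and $S$ for differential entropy. We repeatedly use the standard inequality
$$\nu(\mathcal A)\log\frac1{\mu(\mathcal A)}\le \mathrm{KL}(\nu\|\mu)+\log2 . \tag{3}$$

In A.1 and A.2, the constants $c>0$ and $O(\cdot)$ depend only on $Z$, $h$, $\kappa$ and a bound $B\ge1$ on $\operatorname{tr}\Sigma$. They are locally uniform in $\kappa>0$ and do not depend on $n$.

### A.1 Single task identification

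Put $\alpha_k=\|w_k\|/\|z_k\|$ and $\bar w_k=w_k/\|w_k\|$, choosing $\bar w_k$ arbitrarily if $w_k=0$. For each $k$, the vectors $u_{ik}=\Theta_iz_k/\|z_k\|$ are orthonormal. The *label* $\ell_k$ is the index $i$ for which $u_{ik}$ is nearest to $\bar w_k$.

**Lemma 4.** *If $L_0(\mu)\le\delta^2\le1$, then for all $k$ and $i$,*
$$\mathbb E\alpha_k=1+O(\delta),\qquad \mathbb E\,\alpha_k\|\bar w_k-u_{\ell_kk}\|=O(\sqrt\delta),\qquad \mathbb E\,\alpha_k\mathbf 1_{\ell_k=i}=a_i+O(\sqrt\delta).$$

*Proof.* We drop the index $k$. The degree-$d$ Hermite component of $\psi(x^\top w)$ corresponds isometrically to the tensor $c_d\|w\|\bar w^{\otimes d}$, and $c_0,c_1,c_4\neq0$. Hence
$$\Big\|\mathbb E\,\alpha\bar w^{\otimes d}-\sum_ia_iu_i^{\otimes d}\Big\|=O(\delta),\qquad d=0,1,4 .$$
The case $d=0$ is the first claim.

Pairing the case $d=4$ with $\sum_iu_i^{\otimes4}$ gives $\mathbb E\,\alpha(1-\sum_i\langle\bar w,u_i\rangle^4)=O(\delta)$. Let $\varsigma u_{i_*}$ be the nearest of the vectors $\pm u_i$ to $\bar w$. Since $\sum_i\langle\bar w,u_i\rangle^4\le\max_i|\langle\bar w,u_i\rangle|$, we get $\mathbb E\,\alpha\|\bar w-\varsigma u_{i_*}\|^2=O(\delta)$. By Cauchy–Schwarz, $\mathbb E\,\alpha\|\bar w-\varsigma u_{i_*}\|=O(\sqrt\delta)$.

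Pairing the case $d=1$ with $\sum_iu_i$ now gives $\mathbb E\,\alpha\varsigma=1+O(\sqrt\delta)$. Thus $\mathbb E\,\alpha\mathbf 1_{\varsigma=-1}=O(\sqrt\delta)$, and the second claim follows. Pairing the case $d=1$ with $u_i$ gives the third. ∎

### A.2 Multi-task identification and the absence of barriers

If the codes have Gram matrix $Q$, the least squared norm of modules that produce given profiles is $\operatorname{tr}(\Sigma Q^{-1})$. For $\kappa>0$ define
$$H_\kappa(\Sigma,Q)=\operatorname{tr}(\Sigma Q^{-1})+\operatorname{tr}Q-\kappa\log\det Q,\qquad \Omega_\kappa(\Sigma)=\min_{Q\succ0}H_\kappa(\Sigma,Q).$$
The last term of $H_\kappa$ will arise in A.4 as the entropy of the codes. The function $H_\kappa$ is strictly convex in $Q$. Its gradient vanishes when $Q^2-\kappa Q=\Sigma$, that is, at
$$Q=q_\kappa(\Sigma),\qquad q_\kappa(x)=\kappa/2+\sqrt{x+\kappa^2/4}.$$
Hence $\Omega_\kappa(\Sigma)=\operatorname{tr}\varphi(\Sigma)$ for a function with $\varphi'=1/q_\kappa$. In particular, $\Omega_\kappa$ has gradient $q_\kappa(\Sigma)^{-1}$ and is strongly concave on bounded sets.

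We will show that, for a fitted student, the teacher's neurons cost no more than the student's own *in the codes that are optimal for the student*. A *pinching* of a $T\times T$ matrix sets to zero all entries between different blocks of a partition of the tasks.

**Lemma 5.** *Let $A$ be a random diagonal matrix and $\Gamma\succeq0$ a random matrix, with means $\bar A$ and $\bar\Gamma$, where $\operatorname{tr}\bar\Gamma\le B$. Suppose that almost surely either $A=0$ or $\Gamma$ is a pinching of $AGA$. Then*
$$\operatorname{tr}\big(\bar AG\bar A\,q_\kappa(\bar\Gamma)^{-1}\big)\le\operatorname{tr}\big(\bar\Gamma\,q_\kappa(\bar\Gamma)^{-1}\big)-c\,\mathbb E\frac{\|\Gamma-\bar\Gamma\|^2}{1+\operatorname{tr}\Gamma}.$$

*Proof.* Fix $s>0$, and put $R=(\Gamma+sI)^{-1}$ and $\bar R=(\bar\Gamma+sI)^{-1}$. Expanding $\mathbb E\|ZAR^{1/2}-Z\bar A\bar RR^{-1/2}\|^2\ge0$ gives
$$\operatorname{tr}(\bar AG\bar A\bar R)\le\mathbb E\operatorname{tr}(AGAR).$$
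If $\Gamma$ is a pinching of $AGA$, then $R$ is block diagonal for the same partition, so $\operatorname{tr}(AGAR)=\operatorname{tr}(\Gamma R)$. In both cases of the hypothesis,
$$\operatorname{tr}(AGAR)\le\operatorname{tr}(\Gamma R)=T-s\operatorname{tr}R .$$
With $D=\Gamma-\bar\Gamma$, the resolvent identity reads $R=\bar R-\bar RD\bar R+\bar RDRD\bar R$. Taking expectations and using $T-s\operatorname{tr}\bar R=\operatorname{tr}(\bar\Gamma\bar R)$, we obtain
$$\operatorname{tr}(\bar AG\bar A\bar R)\le\operatorname{tr}(\bar\Gamma\bar R)-s\,\mathbb E\|R^{1/2}D\bar R\|^2 .$$
Moreover, $\|R^{1/2}D\bar R\|^2\ge\|D\|^2/\big((s+\operatorname{tr}\Gamma)(s+B)^2\big)$. The claim follows by integrating over $s$ with the representation
$$\frac1{q_\kappa(x)}=\frac1\pi\int_{\kappa^2/4}^\infty\frac{\sqrt{s-\kappa^2/4}}{s}\,\frac{ds}{x+s}.\qquad∎$$

**Lemma 6.** *Let $L_0(\mu)\le\delta^2\le1$, $\Sigma=\Sigma(\mu)$ and $\operatorname{tr}\Sigma\le B$. Put*
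$$\Delta=\mathbb E\frac{\|W^\top W-\Sigma\|^2}{1+\|W\|^2}.$$
*Then*
$$\operatorname{tr}\big((G-\Sigma)\,q_\kappa(\Sigma)^{-1}\big)\le-c\Delta+O(\delta^{1/4}). \tag{4}$$
*If $\delta$ is below a small constant, then also $\sum_k\operatorname{Var}\alpha_k=O(\Delta)$.*

*Proof.* Let $\tilde W$ have columns $\alpha_k\Theta_{\ell_k}z_k$. We define $(A,\Gamma)$ in two cases.

- If $\|W\|\le\delta^{-1/4}$, put $A=\operatorname{diag}(\alpha)$ and $\Gamma=\tilde W^\top\tilde W$. By orthonormality, $\Gamma$ is the pinching of $AGA$ along the labels.
- Otherwise put $A=0$ and $\Gamma=W^\top W$.

In both cases $\operatorname{tr}\Gamma=\|W\|^2$. Lemma 4 gives $\mathbb E\|W-\tilde W\|=O(\sqrt\delta)$, and the second case contributes at most $B\delta^{1/4}$ to $\mathbb E\|W\|$. Therefore
$$\bar A=I+O(\delta^{1/4}),\qquad\bar\Gamma=\Sigma+O(\delta^{1/4}),\qquad\mathbb E\frac{\|W^\top W-\Gamma\|^2}{1+\|W\|^2}=O(\delta^{1/4}).$$
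Since $1/q_\kappa$ is Lipschitz, Lemma 5 yields (4).

For the last claim, Lemma 4 gives $\Sigma_{kk}\ge\|z_k\|^2/4$ when $\delta$ is small. Then, for every $W$,
$$\sum_k\big(\|w_k\|-\sqrt{\Sigma_{kk}}\big)^2\le O(1)\,\frac{\sum_k(\|w_k\|^2-\Sigma_{kk})^2}{1+\|W\|^2}.$$
For $\|W\|^2\le4TB$, this follows by factoring the difference of squares. For larger $W$, the longest column alone makes the fraction at least $c\|W\|^2$. Taking expectations finishes the proof. ∎

**Lemma 7.** *Under the hypotheses of Lemma 6,*
$$\Omega_\kappa(\Sigma)\ge\Omega_\kappa(G)+c\|\Sigma-G\|^2-O(\delta^{1/4}),\qquad d_1(\mu,\mu^*)=O\big(\|\Sigma-G\|^{1/2}+\delta^{1/4}\big).$$

*Proof.* The first claim follows from (4) and the strong concavity of $\Omega_\kappa$.

For the second, put $e=\|\Sigma-G\|^{1/2}+\delta^{1/4}$. Since $\mathbb E\alpha_k^2=\Sigma_{kk}/G_{kk}$, Lemma 4 gives $\mathbb E(\alpha_k-1)^2=O(e^2)$. Thus $\mathbb P(\alpha_k<1/2)=O(e^2)$, and Lemma 4 further gives
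$$\mathbb E\|w_k-\Theta_{\ell_k}z_k\|^2=O(e^2),\qquad\mathbb P(\ell_k=i)=a_i+O(e).$$
It follows that $\Sigma_{kl}=G_{kl}\,\mathbb P(\ell_k=\ell_l)+O(e)$. Hence $\mathbb P(\ell_k\ne\ell_l)=O(e)$ whenever $G_{kl}\neq0$. By connected support, all labels agree except with probability $O(e)$, which proves the claim. ∎

**Proof of Theorem 1.** The loss stays zero because $f_\mu$ is linear in $\mu$. Put $\Sigma_u=(1-u)\Sigma+uG$. For $\kappa>0$, the function $u\mapsto\Omega_\kappa(\Sigma_u)$ is concave. By (4) with $\delta=0$, its derivative at $0$ is at most zero, so it is non-increasing. Letting $\kappa\to0$ shows that $2\operatorname{tr}\Sigma_u^{1/2}$ is non-increasing. Lemma 7 gives $\Sigma\ne G$, so this function is strictly concave and therefore strictly decreasing. ∎

### A.3 Every stationary state is modular

Put
$$\sigma=N\tau=2\kappa/m,\qquad\lambda=\sigma^8,\qquad\kappa'=\kappa-n\sigma/2 .$$
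We take $\sigma$ small, so that in particular $\kappa'\ge\kappa/2$. Constants may now depend on $n$, but not on $\sigma$.

For $Q\succ0$, the free energy of the neurons is
$$F_Q(\nu)=L(\nu)/\lambda+\operatorname{tr}(\Sigma(\nu)Q^{-1})-\sigma S(\nu).$$
To find its minimizer, define for $r\in\mathcal H$
$$U_r(W)=\operatorname{tr}(WQ^{-1}W^\top)+\tfrac2\lambda\langle r-f^*,\phi(W)\rangle,\qquad \nu_r\propto e^{-U_r/\sigma}.$$
The function $r\mapsto\|r\|^2/\lambda+\sigma\log\int e^{-U_r/\sigma}$ is strongly convex, uniformly in $Q$. Its gradient $\frac2\lambda(r-f_{\nu_r})$ is continuous in $Q$. It therefore has a unique critical point $r_Q$, which is continuous in $Q$.

Put $\mu_Q=\nu_{r_Q}$, so that $f_{\mu_Q}=r_Q$. Expanding the square in $L$ around $r_Q$ gives
$$F_Q(\nu)=F_Q(\mu_Q)+\|f_\nu-r_Q\|^2/\lambda+\sigma\,\mathrm{KL}(\nu\|\mu_Q). \tag{5}$$
By dominated convergence, $\Sigma(\mu_Q)$ is continuous in $Q$, and so is
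$$\Phi(Q)=F_Q(\mu_Q)+\operatorname{tr}Q-\kappa'\log\det Q .$$
We call $Q$ *stationary* if $Q=q_{\kappa'}(\Sigma(\mu_Q))$.

**Proposition 8.** *For small $\sigma$, every stationary $Q$ satisfies*
$$\Sigma(\mu_Q)=G+O(\sqrt\sigma),\qquad\Phi(Q)\le\Omega_\kappa(G)+O(\sqrt\sigma).$$

Inequality (4) alone cannot prove this, since it is an equality at $p=0$ in the example of Section 3.2. The idea is to reassemble the columns of the student's profiles into consistently labelled profiles, without changing the predictions. This costs only $O(\sigma)$ in free energy, so $\mu_Q$ must already give consistent profiles a constant mass. The term $\Delta$ in (4) then forces almost all other profiles to have the same Gram matrix.

*Proof.* Write $\mu=\mu_Q$ and $\Sigma=\Sigma(\mu)$.

**Step 1: a priori bounds.** Stationarity gives $Q\succeq\kappa'I$ and $\operatorname{tr}(\Sigma Q^{-1})=\operatorname{tr}Q-\kappa'T$. Comparing $\mu$ with the convolution of $\mu^*$ and $\mathcal N(0,\lambda^2I)$ gives
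$$F_Q(\mu)\le\operatorname{tr}(GQ^{-1})+O\big(\sigma\log(1/\sigma)\big). \tag{6}$$
Comparison with a Gaussian gives, for every distribution $\nu$,
$$S(\nu)\le\operatorname{tr}(\Sigma(\nu)Q^{-1})+\tfrac n2\log\det Q+O(1). \tag{7}$$
Together these imply $\operatorname{tr}Q=O(1)$, $\operatorname{tr}\Sigma=O(1)$ and $L(\mu)=O(\lambda)$. By (2), Lemmas 4 and 6 apply with $\delta=O(\sqrt\lambda)$, so that $\delta^{1/4}=O(\sigma)$.

Let $p_k$ be the density of $\bar w_k$ with respect to the uniform probability measure on the sphere. We claim that
$$\sup p_k\le\lambda^{-O(1)}. \tag{8}$$
The quadratic part of $U=U_{r_Q}$ is comparable to $\|W\|^2$. The remaining part vanishes at $0$ and is $\lambda^{-1}$-Lipschitz. So $\min U\le0$, while $U\ge c\|W\|^2$ outside a ball of radius $O(1/\lambda)$. Also, $U\le\min U+\sigma$ on a ball of radius $c\sigma\lambda$. The density of $\mu$ is thus at most $\lambda^{-O(1)}$, with an additional factor $e^{-c\|W\|^2}$ outside the large ball. Integrating out the other variables gives (8).

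**Step 2: reassembling the profiles.** Put
$$\bar\alpha_k=\mathbb E\alpha_k,\qquad\omega_k=\mathbb E[\alpha_k\mid\bar w_k]/\bar\alpha_k,\qquad\tilde p_k=\omega_kp_k .$$
By Lemma 4, label $i$ has probability $a_i+O(\sqrt\delta)$ under each $\tilde p_k$. We define a distribution $\nu$ of profiles as follows.

1. Draw labels $\ell_1,\dots,\ell_T$ with these marginals, coupled so that they all agree except with probability $O(\sqrt\delta)$.
2. Given the labels, draw each $\bar w_k$ independently from $\tilde p_k$ conditioned on the label $\ell_k$.
3. Independently of everything else, draw each $\alpha_k$ uniformly from $[\bar\alpha_k-\sqrt\sigma,\ \bar\alpha_k+\sqrt\sigma]$.

By homogeneity of $\psi$, we have $f_\nu=f_\mu$ exactly. By Lemma 4 and the independence of the $\alpha_k$, we have $\Sigma(\nu)=G+O(\sigma)$. For a suitable constant $C$, Markov's inequality gives
$$\nu(\mathcal A)\ge\tfrac12,\qquad\mathcal A=\{W:\|W^\top W-G\|\le C\sqrt\sigma\}.$$

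**Step 3: comparing entropies.** In polar coordinates,
$$S(W)=S(\alpha,\bar w)+(n-1)\sum_k\mathbb E\log\alpha_k+\text{const}.$$
For $\mu$, we use subadditivity, Jensen's inequality, and the bound $S(\alpha_k)\le\frac12\log(2\pi e\operatorname{Var}\alpha_k)$ together with Lemma 6. For $\nu$, we condition on the labels, which lowers each $S(\tilde p_k)$ by at most $\log h$. This gives
$$S(\mu)\le\sum_kS(p_k)+\tfrac T2\log\Delta+O(1),\qquad S(\nu)\ge\sum_kS(\tilde p_k)+\tfrac T2\log\sigma-O(1).$$
Next,
$$S(p_k)-S(\tilde p_k)=\mathbb E_{p_k}\big[(\omega_k-1)\log p_k+\omega_k\log\omega_k\big].$$
Lemma 6 gives $\mathbb E\,\omega_k\log\omega_k\le\mathbb E(\omega_k-1)^2=O(\Delta)$, and $\Delta=O(1)$. By (8), $\mathbb E_{p_k}\log^2p_k=O(\log^2(1/\lambda))=O(1/\sigma)$. Writing $y=\Delta/\sigma$, Cauchy–Schwarz yields
$$S(\mu)-S(\nu)\le\tfrac T2\log y+O(\sqrt y)+O(1).$$

**Step 4: conclusion.** Since $f_\nu=f_\mu$, equations (5) and (4) give
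$$0\le\mathrm{KL}(\nu\|\mu)=\frac{\operatorname{tr}\big((\Sigma(\nu)-\Sigma)Q^{-1}\big)}\sigma+S(\mu)-S(\nu)\le-cy+\tfrac T2\log y+O(\sqrt y)+O(1).$$
Hence both $y$ and $\mathrm{KL}(\nu\|\mu)$ are $O(1)$. By (3), $\mu(\mathcal A)\ge c$. As $\Delta=O(\sigma)$, some $W\in\mathcal A$ satisfies $\|W^\top W-\Sigma\|=O(\sqrt\sigma)$. Therefore $\Sigma=G+O(\sqrt\sigma)$.

Finally, (6) gives
$$\Phi(Q)\le H_{\kappa'}(\Sigma,Q)+O(\sqrt\sigma)=\Omega_{\kappa'}(\Sigma)+O(\sqrt\sigma)=\Omega_\kappa(G)+O(\sqrt\sigma).\qquad∎$$

### A.4 Convergence at finite width

We use two known facts.

**(F1) Entropy dissipation.** The potential in (1) is locally Lipschitz, and homogeneity gives $\langle\theta,\nabla L\rangle\ge-\|f^*\|^2$. So (1) defines a non-explosive diffusion, reversible with respect to $\pi\propto e^{-L/(\lambda\tau)}\gamma$. Write $\rho_t=g_t\pi$ for its law. If $g_0$ is bounded, then $\sup g_t$ and $\mathrm{KL}(\rho_t\|\pi)$ are non-increasing, and
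$$4\tau\int_0^t\!\!\int\|\nabla\sqrt{g_s}\|^2\,d\pi\,ds\le\mathrm{KL}(\rho_0\|\pi)$$
(Bakry et al., 2014, §5.2).

**(F2) Lipschitz perturbations.** Let $p\propto e^{-V_1-V_2}$, with $V_1$ strongly convex and $V_2$ Lipschitz. Then $\mathrm{KL}(gp\|p)\le C\int\|\nabla\sqrt g\|^2dp$ for all probability densities $g$. The constant $C$ depends only on the convexity and Lipschitz constants (Aida & Shigekawa, 1994; Brigati & Pedrotti, 2024).

**Reduced variables.** Put $Q=\hat Z^\top\hat Z$ and write
$$\hat Z=YQ^{1/2},\qquad\hat\Theta_j=N^{-1/2}W_jQ^{-1/2}Y^\top+\Xi_j,\qquad Y^\top Y=I,\quad\Xi_jY=0 .$$
Under both $\gamma$ and $\pi$, the pair $(W,Q)$ is independent of $(Y,\Xi)$. Given $Y$, the stacked matrix $\Xi$ is Gaussian with variance $\tau/2$ in each free coordinate.

Under $\gamma$, the matrix $Q$ has the Wishart density proportional to $(\det Q)^{(\hat M-T-1)/2}e^{-\operatorname{tr}Q/\tau}$. Given $Q$, the rows of the $W_j$ are independent $\mathcal N(0,\sigma Q/2)$. Let $\mu_N$ be the empirical distribution of the profiles and $\Sigma_N=\Sigma(\mu_N)$. The law of $(W,Q)$ under $\pi$ is then
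$$\bar\pi\propto e^{-J/\tau},\qquad J=L(\mu_N)/\lambda+H_{\kappa_N}(\Sigma_N,Q),\qquad\kappa_N=\kappa'-\tfrac{(T+1)\tau}2 .$$
For a law $\bar\rho$ of $(W,Q)$, put
$$\mathcal F(\bar\rho)=\mathbb EJ-\tau S(\bar\rho)=\mathcal F(\bar\pi)+\tau\,\mathrm{KL}(\bar\rho\|\bar\pi).$$

We also need a tail bound. For fixed $\sigma$ and every $C$, there is a compact set $\mathcal K\subset\{Q\succ0\}\times[0,\infty)$ such that, for large $N$,
$$(Q,\operatorname{tr}\Sigma_N)\in\mathcal K\ \text{ except with probability at most }e^{-CN},\text{ under both }\gamma\text{ and }\pi. \tag{9}$$
For $\gamma$ this follows from Wishart and chi-square tails. It transfers to $\pi$ because $L=O(1+\operatorname{tr}\Sigma_N)$, so that $d\pi/d\gamma\le e^{O(N)}$.

Call a law *symmetric* if it is invariant under $(\hat\Theta_j,\hat Z)\mapsto(\hat\Theta_jR^\top,R\hat Z)$ for all orthogonal $R$.

**Proposition 9.** *Fix $\sigma$ and let $N\to\infty$. Let $\rho=g\pi$ be symmetric laws with $g\le e^{O(N)}$ and $\int\|\nabla\sqrt g\|^2d\pi=o(N^2)$. Then*
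$$\limsup\,\big[\mathcal F(\bar\pi)+\tau\,\mathrm{KL}(\rho\|\pi)\big]\le\sup\{\Phi(Q):Q\text{ stationary}\}.$$

*Proof.* In this proof, constants may depend on $\sigma$.

**Step 1: reduction.** Let $\bar\rho=\bar g\bar\pi$ be the law of $(W,Q)$. By symmetry, $Y$ is uniform and independent of $(W,Q)$ under $\rho$. The chain rule for relative entropy and the Gaussian log-Sobolev inequality in $\Xi$ give
$$\mathrm{KL}(\rho\|\pi)\le\mathrm{KL}(\bar\rho\|\bar\pi)+\tau\int\|\nabla\sqrt g\|^2d\pi=\mathrm{KL}(\bar\rho\|\bar\pi)+o(N).$$
It therefore suffices to bound $\mathcal F(\bar\rho)$.

Multiply $\sqrt{\bar g}$ by a smooth compactly supported cutoff in $(Q,\operatorname{tr}\Sigma_N)$ that equals $1$ on $\mathcal K$, and renormalize. By (9) with $C$ large, this changes the relative entropy by $o(1)$. We keep the notation $\bar\rho$ and $\bar g$.

On the support of the cutoff, and with $(Y,\Xi)$ fixed, $\partial\theta/\partial W$ has operator norm $O(N^{-1/2})$ and $\partial\theta/\partial Q$ has operator norm $O(1)$. Averaging over $(Y,\Xi)$ can only reduce Fisher information. Hence
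$$\int\|\nabla_W\sqrt{\bar g}\|^2d\bar\pi=o(N),\qquad\int\|\nabla_Q\sqrt{\bar g}\|^2d\bar\pi=o(N^2). \tag{10}$$

**Step 2: the neurons are near equilibrium given $Q$.** Put $\beta=1/(\sigma\lambda)$. Let $\rho_j$ and $\pi_j$ be the conditional laws of $W_j$, given $Q$ and the other profiles, under $\bar\rho$ and $\bar\pi$. Up to a constant, the negative log-density of $\pi_j$ is
$$\sigma^{-1}\operatorname{tr}(W_jQ^{-1}W_j^\top)+\beta N\|f_{\mu_N}\|^2-2\beta\langle f^*,\phi(W_j)\rangle .$$
The first term is strongly convex and the third is Lipschitz, with constants independent of $N$. The second is convex, because the student's output is a nonnegative convex function of $W_j$. By (F2) and (10),
$$\sum_j\mathbb E\,\mathrm{KL}(\rho_j\|\pi_j)=o(N).$$

Put $\xi_j=\phi(W_j)-r_Q$ and $\bar\xi=\frac1N\sum_j\xi_j$. Then $\bar\pi(\cdot\mid Q)\propto e^{-\beta N\|\bar\xi\|^2}\mu_Q^{\otimes N}$, and so
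$$\frac{d\pi_j}{d\mu_Q}=\frac{e^{-\beta e_j}}{\mathcal Z_j},\qquad e_j=\frac2N\sum_{j'\ne j}\langle\xi_{j'},\xi_j\rangle+\frac{\|\xi_j\|^2}N .$$
This gives
$$\mathrm{KL}(\rho_j\|\pi_j)=\mathrm{KL}(\rho_j\|\mu_Q)+\beta\,\mathbb E_{\rho_j}e_j+\log\mathcal Z_j .$$
Since $\xi_j$ has mean zero under $\mu_Q$, Jensen's inequality gives $\log\mathcal Z_j\ge-O(1/N)$. Also $\sum_je_j=2N\|\bar\xi\|^2-O(1)$ on the support of $\bar\rho$. Summing over $j$ and using the tensorization of entropy for the product measure $\mu_Q^{\otimes N}$, we obtain
$$\mathbb E\,\mathrm{KL}\big(\bar\rho(\cdot\mid Q)\,\big\|\,\mu_Q^{\otimes N}\big)+2\beta N\,\mathbb E\|\bar\xi\|^2=o(N). \tag{11}$$

The measures $\mu_Q$ are uniformly sub-Gaussian for $Q$ in a compact set. Under $\mu_Q^{\otimes N}$, a fixed deviation of $\Sigma_N$ from $\Sigma(\mu_Q)$ thus has probability at most $e^{-cN}$. By (3), (11) and boundedness, $\mathbb E\|\Sigma_N-\Sigma(\mu_Q)\|\to0$.

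**Step 3: $Q$ is nearly stationary.** Let $E(Q)$ be a smooth function with values in the symmetric matrices. Integration by parts and (10) give
$$\mathbb E\langle E,\nabla_QJ\rangle=\tau\,\mathbb E\operatorname{div}E+\tau\int\langle E,\nabla_Q\bar g\rangle\,d\bar\pi\to0 .$$
By Step 2, we may replace $\nabla_QJ$ by the continuous function
$$D(Q)=I-Q^{-1}\Sigma(\mu_Q)Q^{-1}-\kappa'Q^{-1}.$$
Approximating $D$ uniformly by smooth functions $E$ gives $\mathbb E\|D(Q)\|^2\to0$. The zeros of $D$ are the stationary points. By compactness, $\limsup\mathbb E\Phi(Q)$ is at most the supremum in the statement.

**Step 4: the free energy.** The expansion that gave (5) also gives
$$\mathcal F(\bar\rho)=\mathbb E\Phi(Q)+\frac{\mathbb E\|\bar\xi\|^2}\lambda+\tau\,\mathbb E\,\mathrm{KL}\big(\bar\rho(\cdot\mid Q)\,\big\|\,\mu_Q^{\otimes N}\big)-\tau S(Q)+o(1).$$
The second and third terms tend to zero by (11). By (10) and the boundedness of $\nabla_QJ$, the Lebesgue density of $Q$ has Fisher information $O(N^2)$. The dimension of $Q$ is fixed, so the Euclidean log-Sobolev inequality gives $-S(Q)\le O(\log N)$. Since $\tau=\sigma/N$, the claim follows. ∎

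**Proof of Theorem 2.** Fix a small $\sigma$. It suffices to bound the failure probability along an arbitrary sequence of admissible initial laws with $N\to\infty$ and $t\to\infty$.

**Step 1: the free energy becomes almost minimal.** The dynamics and the conclusions are invariant under rotations of the module space, so we may symmetrize the initial law. By (9), we may also restrict it to $\mathcal K$, at a cost $o(1)$ in total variation. Then $g_0\le e^{C_1N}$ for some $C_1$ independent of $N$.

By (F1), there is a time $s\le t$ with
$$\int\|\nabla\sqrt{g_s}\|^2d\pi\le\frac{C_1N}{4\tau t}=o(N^2).$$
Write $\Omega^*=\Omega_\kappa(G)$. From here on, $O(\cdot)$ does not depend on $\sigma$. Propositions 8 and 9 and the monotonicity in (F1) show that, far enough along the sequence,
$$\mathcal F(\bar\rho_t)\le\mathcal F(\bar\pi)+\tau\,\mathrm{KL}(\rho_t\|\pi)\le\Omega^*+O(\sqrt\sigma). \tag{12}$$

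**Step 2: the profiles become modular.** We have $J\ge\operatorname{tr}(\Sigma_NQ^{-1})+\frac12\operatorname{tr}Q$. Apply (7) to each neuron given $Q$, and use $S(Q)\le\mathbb E\operatorname{tr}Q+O(1)$. This gives, for every law $\bar\rho$,
$$\mathcal F(\bar\rho)\ge(1-O(\sigma))\,\mathbb EJ-O(\sigma). \tag{13}$$

On the set $\{J\le\Omega^*+1\}$, the matrices $Q$, $Q^{-1}$ and $\Sigma_N$ are bounded, and $L=O(\lambda)$. On this set, (2), Lemma 7 and the strong convexity of $H_\kappa$ in $Q$ give
$$J\ge\Omega^*+c\|\Sigma_N-G\|^2+c\|Q-q_\kappa(\Sigma_N)\|^2-O(\sigma). \tag{14}$$
In particular, $J\ge\Omega^*-O(\sigma)$ everywhere.

By (12), (13) and Markov's inequality, $J\le\Omega^*+\sigma^{1/4}$ at time $t$ with probability $1-O(\sigma^{1/4})$. On this event, (14) and Lemma 7 give
$$Q=q_\kappa(G)+O(\sigma^{1/8}),\qquad d_1(\mu_N,\mu^*)=O(\sigma^{1/16}). \tag{15}$$
We have $\|q_\kappa(G)\|_{\rm op}\le\|Z\|_{\rm op}+1$ and $\hat f(x,\hat Zc)=\mathbb E_{\mu_N}\psi(x^\top Wc)$. So (15) implies (a) when $\sigma$ is small.

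**Step 3: the unused modules stay small.** By (13) and (14), $\mathcal F(\bar\pi)\ge\Omega^*-O(\sigma)$. Hence (12) gives $\tau\,\mathrm{KL}(\rho_t\|\pi)=O(\sqrt\sigma)$. For $m\ge n$, the tail bound for the norm of a Gaussian matrix gives
$$\pi\big(\|\Xi\|_{\rm op}>3\sqrt\kappa\big)\le e^{-\hat M/2}=e^{-\kappa/\tau}.$$
By (3), this event has probability $O(\sqrt\sigma)$ at time $t$.

Put $F=ZQ^{-1/2}Y^\top$, so that $F\hat Z=Z$. Let $\Theta_{i(j)}Z$ be the atom of $\mu^*$ nearest to $W_j$. Then
$$\frac1N\sum_j\big\|\sqrt N\hat\Theta_jv-\Theta_{i(j)}Fv\big\|\le\Big(d_1(\mu_N,\mu^*)\,\|Q^{-1/2}\|_{\rm op}+\|\Xi\|_{\rm op}\Big)\|v\| .$$
The fraction of neurons assigned to $i$ is $a_i+O(d_1(\mu_N,\mu^*))$. Together with (15), this proves (b) for small $\sigma$, that is, for large $m$. ∎

### A.5 Random teachers

In this subsection the inputs are Gaussian. Fix $\kappa\in(0,1]$ and $0<\eta\le\kappa/2$, and put $\lambda=\eta^{16}$. Starting from $Q_0=\kappa I$, repeat for $t=1,2,\dots$:

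1. Choose $\mu_t$ minimizing the convex functional $L(\mu)/\lambda+\operatorname{tr}(\Sigma(\mu)Q_{t-1}^{-1})$ to within $\eta^2$.
2. Set $Q_t=q_\kappa(\Sigma(\mu_t))+\eta E_t$, where $E_t$ is drawn independently and uniformly from the unit sphere of symmetric matrices.

**Theorem 3 (formal).** *Let $\Theta=(\Theta_1,\dots,\Theta_h)$ satisfy $\|\Theta^\top\Theta-I\|_{\rm op}\le\eta^8$, and let $K=\lceil\eta^{-2}\rceil$. Then*
$$\frac1K\sum_{t=1}^K\mathbb E\,d_1(\mu_t,\mu^*)=O(\sqrt\eta),$$
*with a constant depending only on $Z$, $h$ and $\kappa$.*

For independent $\mathcal N(0,1/n)$ weights, the hypothesis holds with probability tending to one as $n\to\infty$.

*Proof.* Write $\Sigma_t=\Sigma(\mu_t)$. The teacher has zero loss and second moment $G+O(\eta^8)$, and $Q_{t-1}\succeq\frac\kappa2I$. Using the teacher as a competitor in the first step gives $L(\mu_t)=O(\lambda)$ and $\operatorname{tr}\Sigma_t=O(\|Q_{t-1}\|)$. Since $\|Q_t\|=O(1+\|\Sigma_t\|^{1/2})$, all iterates are bounded.

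Lemmas 6 and 7 therefore apply to the orthonormal teacher $\Theta(\Theta^\top\Theta)^{-1/2}$, with $\delta=O(\eta^8)$. Its modular solution is within $O(\eta^8)$ of $\mu^*$.

Put $J_t=L(\mu_t)/\lambda+\Omega_\kappa(\Sigma_t)$, which is bounded, and $\bar Q=q_\kappa(\Sigma_t)$. Using $\mu_t$ and the teacher as competitors in round $t+1$ gives
$$J_{t+1}\le\min\big\{L(\mu_t)/\lambda+H_\kappa(\Sigma_t,Q_t),\ H_\kappa(G,Q_t)\big\}+O(\eta^2).$$
Since $\bar Q$ minimizes $H_\kappa(\Sigma_t,\cdot)$, the first entry is $J_t+O(\eta^2)$. By Taylor expansion and (4), the second entry is at most
$$J_t-\eta\,\big\langle E_t,\ \bar Q^{-1}(G-\Sigma_t)\bar Q^{-1}\big\rangle+O(\eta^2).$$
Averaging the minimum over $E_t$ yields
$$\mathbb EJ_{t+1}\le\mathbb EJ_t-c\,\eta\,\mathbb E\|\Sigma_t-G\|+O(\eta^2).$$
Summing over $t$ gives $\frac1K\sum_t\mathbb E\|\Sigma_t-G\|=O(\eta)$. Lemma 7 and Jensen's inequality finish the proof. ∎

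### A.6 Example failure cases

**Disconnected tasks.** If the task graph is disconnected, its components span orthogonal subspaces. Suppose $a_1=a_2$, and exchange $\Theta_1$ and $\Theta_2$ on one of these subspaces. The result is another orthonormal teacher, with the same training data and different outputs on mixed tasks. No training procedure can satisfy Theorem 2(a) for both teachers when $\varepsilon$ is small. This is the obstruction identified by Schug et al. (2024).

**Frozen codes.** Under the Gaussian initialization, $Q\to\kappa I$ as $N\to\infty$. At $Q=\kappa I$, the potential $U_r$ is a sum over tasks, so $\mu_Q$ is a product measure and the labels of a neuron on different tasks are independent. With the codes held at this value, the equilibrium of the modules is therefore monolithic, despite weight decay and noise.
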